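# The price of a small index in reinforcement learning via Hypermodel

Claude

*Autonomous unpublished manuscript*

## Abstract

HyperFQI represents its uncertainty with a Gaussian index of dimension $M$, and its regret guarantee over $K$ episodes takes $M$ logarithmic in $K$. We determine how far $M$ can be reduced for the tabular algorithm with its prior mean and regularization held fixed. For a fixed noise scale $\sigma\ge1$ and two-action MDPs of fixed size and horizon $H$, the worst-case expected regret is
$$K^{o(1)}\Big[\sqrt K+K\Big(1+\frac{8\sigma^2\log K}{MH^2}\Big)^{-M/2}\Big],$$
uniformly in $M\ge2$. A single fixed Dirichlet prior attains the second term. At the prescribed scale $\sigma^2=3H^2$, the threshold for regret $K^{1/2+o(1)}$ is therefore $M\sim c_*\log K$ with $c_*\approx0.2108$, and $M=o(\log K)$ gives Bayesian regret $K^{1-o(1)}$. Inflating the noise helps only in part. For fixed $M\ge2$ and the best $\sigma\ge1$, the worst-case regret over MDPs of polylogarithmic size is $K^{1/2+1/(2M)}$ up to logarithmic factors.

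## 1. Introduction

Randomized least-squares value iteration explores by perturbing its data anew in each episode (Osband et al., 2019; Russo, 2019). HyperFQI (Li et al., 2023), later developed as HyperAgent (Li et al., 2024), perturbs each observation only once, with a unit vector in $\mathbb R^M$. It then generates value functions by drawing Gaussian indices. Under Dirichlet priors, its tabular Bayesian regret bound is $\tilde O(H^2\sqrt{|\mathcal X||\mathcal A|K})$ when $M\simeq\log(|\mathcal X||\mathcal A|HK)$. This condition comes from sequential random projection (Li, 2024), which keeps every variance estimate accurate at all times. The experiments, however, use $M=4$. It is natural to ask whether the regret itself needs the logarithm.

Related work on linear bandits leaves this question open. Dimension of order $d\log K$ suffices for Ensemble++ (Li et al., 2025) and for ensemble sampling (Janz et al., 2026). The latter paper also proves that $d/2$ members are too few, but this obstruction does not grow with $K$. Hwang and Oh (2026) reduce the dependence on $K$ with a different algorithm that refreshes its ensemble.

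The closest precedent for our mechanism is due to Honda and Takemura (2014). They show that, for some priors, Thompson sampling with unknown reward variances has polynomial expected regret because of rare misleading samples. Phan et al. (2019) and Fan and Glynn (2021) study failures caused by approximate or misspecified models. In HyperFQI the error in the variance is created by the algorithm, and $M$ controls its tail.

### 1.1 Contributions

All results concern expected regret, Gaussian indices, spherical perturbations, prior mean $H$ and fixed regularization $\beta$.

- For fixed $\sigma$ and two-action MDPs of fixed size, we find the regret exponent for every $M\ge2$ (Theorem 4.3). The logarithmic dimension of Li et al. (2023) is necessary under their own assumptions and tuning, and we identify the critical constant (Corollary 4.4).
- For fixed $M\ge2$ and MDPs of polylogarithmic size, we find the worst-case regret for every $\sigma\ge1$, up to logarithmic factors (Theorem 4.5). With $M=4$ the best exponent is $5/8$.
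- When $\sigma$ is a sufficiently large power of $\log K$, dimension of order $\log K/\log\log K$ is necessary and sufficient on the same MDPs (Proposition 4.6).

## 2. Preliminary

An MDP has $H$ layers of $|\mathcal X|$ states each and an action set $\mathcal A$. Write $\mathcal S$ for the state space and $B=|\mathcal S||\mathcal A|$. Each episode starts in the first layer, at a state drawn from a fixed distribution. Playing $(s,a)$ produces an independent *outcome* $(r,s')$, where $r\in[0,1]$ and $s'$ lies in the next layer or is terminal. If episode $k$ starts at $S_{k,0}$ and uses policy $\pi_k$, then
$$\mathrm{Regret}(K)=\mathbb E\sum_{k=1}^K\big[V^*(S_{k,0})-V^{\pi_k}(S_{k,0})\big].$$

The Bayesian regret is the average of this quantity over a prior. A *Dirichlet prior* draws the outcome distributions independently, each with parameters summing to $\beta$. A zero parameter excludes an outcome.

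Throughout, $L=\log K$ is the natural logarithm, $K$ is large and $B\le K$. We take $M\ge2$, $\sigma\ge1$ and a fixed $\beta\ge1$.

## 3. Algorithm

We study tabular HyperFQI with state-dependent indices, given by Equations (12)–(16) of Li et al. (2023), with $\mu_0=H$ and $\sigma_0^2=\sigma^2/\beta$.

Each pair $(s,a)$ has independent vectors $z_0,z_1,\ldots$, uniform on the unit sphere of $\mathbb R^M$. Set
$$U_n=z_1+\dots+z_n,\qquad W_{sa}(n)=\sqrt\beta\,z_0+U_n .$$
In episode $k$, the agent draws an independent $\xi_k(s)\sim N(0,I_M)$ for each state. Suppose $(s,a)$ has so far produced $N=N_{k,sa}$ outcomes $(r_i,s_i')$. Backward induction computes
$$Q_k(s,a)=\frac{\beta H+\sum_{i\le N}\big(r_i+V_k(s_i')\big)}{N+\beta}+m_{k,sa}^\top\xi_k(s),\qquad m_{k,sa}=\frac{\sigma W_{sa}(N)}{N+\beta}.\tag{1}$$
Here $V_k(s)=\max_aQ_k(s,a)$, and terminal values are zero. The policy $\pi_k$ is greedy for $Q_k$.

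## 4. Analysis

### 4.1 How does a small index stop exploration?

**Example 4.1.** There are two actions, and every episode starts at the same root state. At the root, action $a\in\{0,1\}$ pays $1$ and enters a good chain with probability $p_a$. Otherwise it pays $0$ and enters a bad chain. Within a chain both actions move forward, paying $1$ in the good chain and $0$ in the bad one. The prior draws $p_0,p_1$ independently from $\mathrm{Beta}(\beta/2,\beta/2)$.

This is a Dirichlet prior with $|\mathcal X|=2$, and it does not depend on $K$, $M$ or $\sigma$. For $H=1$ it is the two-armed Beta–Bernoulli bandit.

Suppose the first $n$ returns of the better action fall short of their mean by a total of $Y$. A draw of the index compensates for this only if a standard Gaussian exceeds $Y/(\sigma\|W(n)\|)$. If that ratio is above $\sqrt{2L}$, the action may not be tried again within $K$ episodes. The vector $W(n)$ then stays frozen along with the data.

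Since $\|W(n)\|^2/n$ resembles $\chi^2_M/M$, the ratio has a Student-type tail. This suggests that the agent is trapped with probability about
$$\Psi=\Big(1+\frac{8\sigma^2L}{MH^2}\Big)^{-M/2}.$$
The following lemma supplies the comparison with $\chi^2$ that we need. Its upper bound holds at every scale.

**Lemma 4.2 (Laplace transform of the spherical walk).** *For all $x\in\mathbb R^M$, $n\ge1$ and $y\ge0$,*
$$\mathbb E\,e^{-y\|x+U_n\|^2/n}\le\Big(1+\frac{2y}{M-1}\Big)^{-(M-1)/2}.\tag{2}$$
*If $y\ge1$ and $n\ge4y^2$ is even, then*
$$\mathbb E\,e^{-y\|U_n\|^2/n}\ge\frac16\Big(1+\frac{2y}{M}\Big)^{-M/2}.\tag{3}$$

### 4.2 Regret bounds

**Theorem 4.3 (Fixed noise scale).** *Fix $H,|\mathcal X|,|\mathcal A|,\beta$ and $\sigma$. The following hold as $K\to\infty$, uniformly in $M\ge2$.*

*(a) Every MDP of this size has regret at most $K^{o(1)}(\sqrt K+K\Psi)$.*

*(b) The Bayesian regret in Example 4.1 is at least $K^{1-o(1)}\Psi$.*

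*Consequently, for $|\mathcal A|=2$ and $|\mathcal X|\ge2$, the worst-case regret is $K^{o(1)}(\sqrt K+K\Psi)$.*

The last assertion also uses the $\Omega(\sqrt K)$ minimax bound for two-armed Bernoulli bandits (Auer et al., 2002), which applies to the MDPs of Example 4.1. Substituting $\sigma^2=3H^2$ gives the next statement.

**Corollary 4.4 (Critical dimension).** *Let $\sigma^2=3H^2$ and $M/\log K\to c\in[0,\infty)$. Let $c_*\approx0.2108$ solve $c_*\log(1+24/c_*)=1$.*

- *If $c\ge c_*$, the regret on MDPs of any fixed size is at most $K^{1/2+o(1)}$.*
- *If $c<c_*$, the Bayesian regret in Example 4.1 is $K^{1-\frac c2\log(1+24/c)+o(1)}$. The exponent exceeds $1/2$, and it is read as $1$ when $c=0$.*

One may try to compensate for a small $M$ by letting $\sigma$ grow with $K$. The next two results determine what this achieves.

**Theorem 4.5 (Fixed index dimension).** *Fix $M\ge2$ and $\beta$. There is a constant $C$ such that the following hold for all large $K$ and all $\sigma\ge1$.*

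*(a) Every MDP has regret at most $(BL)^C\big(\sigma\sqrt K+K\sigma^{-(M-1)}\big)$.*

*(b) Some MDP with $H=|\mathcal A|=2$ and $B\le L^{21}$ has regret at least*
$$L^{-C}\min\big\{K,\ \sigma\sqrt K+K\sigma^{-(M-1)}\big\}.$$

*Hence, over MDPs with $B\le L^{21}$, the best $\sigma\ge1$ gives worst-case regret $K^{1/2+1/(2M)}$ up to powers of $L$. This rate is attained at $\sigma=K^{1/(2M)}$.*

**Proposition 4.6 (Growing dimension and noise).** *There is a constant $C=C(\beta)$ such that the following hold for all large $K$.*

*(a) If $\sigma\ge4L^2|\mathcal S|^3$ and $M\ge1+3L/\log\sigma$, the regret is at most $C\sigma B^2L^4\sqrt K$.*

*(b) If $2\le M\le L$ and $\sigma\ge1$, some MDP with $H=|\mathcal A|=2$ and $B\le L^{21}$ has regret at least $K(\sigma L)^{-CM}$.*

**Remark 4.7.** The traps are rare events, so these results do not say that a typical run with $M=4$ fails. Theorem 4.3(a) identifies an exponent of $K$ and does not recover the explicit size dependence in the bound of Li et al. (2023). The MDPs in Theorem 4.5(b) and Proposition 4.6(b) depend on $K$ and $\sigma$, and we have not optimized the powers of $L$. We make no claim about other index distributions, or about priors whose mean or weight grows with $K$.

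## Appendix A. Probabilistic formalism

We draw the outcomes and perturbations of every pair in advance and call these sequences its *stacks*. The stacks are independent of one another and of the indices. Let $\mathcal F_k$ contain everything revealed before episode $k$, including the prior vectors, together with $S_{k,0}$. Write $\bar\Phi$ for the standard Gaussian upper tail.

An event is *overwhelming* if it fails with probability at most $e^{-cL^2}$. An intersection of polynomially many such events in $K$ is again overwhelming. Constants $c,C$ may depend on $\beta$ and on the parameters fixed in the statement being proved.

We use the following dimension-free inequality of Pinelis (1994):
$$\mathbb P\big(\max_{j\le n}\|U_j\|\ge t\big)\le2e^{-t^2/(2n)}.\tag{4}$$

Fix a deterministic optimal policy $\pi^*$. Using the stacks of $(s,\pi^*(s))$, define
$$W_s=W_{s\pi^*(s)},\qquad Y_s(n)=\sum_{i\le n}\big(V^*(s)-r_i-V^*(s_i')\big).$$
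The summands of $Y_s$ are independent, centered, and confined to an interval of length $H$.

By (4), Hoeffding's inequality and the Gaussian tail bound, the following events are overwhelming.

- **(G1)** For all pairs and $n'\le n\le K$, we have $\|W_{sa}(n)-W_{sa}(n')\|\le L\sqrt{n-n'}$. Among the first $n$ outcomes, the reward sum and each successor count are within $L\sqrt n$ of their means. Also $|Y_s(n)|\le HL\sqrt n$.
- **(G2)** For all pairs and $k\le K$, we have $|m_{k,sa}^\top\xi_k(s)|\le L\|m_{k,sa}\|$.

Together they give
$$|m_{k,sa}^\top\xi_k(s)|\le C\sigma L^2/\sqrt{N_{k,sa}+1}.\tag{5}$$

## Appendix B. The spherical walk

### B.1 Proof of Lemma 4.2

**Upper bound.** Put $d=M-1$ and $\varphi(t)=\mathbb Ee^{t\langle z,e_1\rangle}$. The radial function $x\mapsto\mathbb Ee^{\langle z,x\rangle}$ equals its own Laplacian, so $\varphi''+(d/t)\varphi'=\varphi$. By Cauchy–Schwarz, $\varphi''\varphi\ge(\varphi')^2$. Hence $u=\varphi'/\varphi$ satisfies $u^2+du/t\le1$ for $t>0$. This is a form of the Bessel ratio bound of Amos (1974).

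Define
$$F(t)=\min_{\mu\ge0}\Big\{\frac d2\big(\mu-\log(1+\mu)\big)+\frac{t^2}{2d(1+\mu)}\Big\}.$$
The minimizer satisfies $\mu(1+\mu)=t^2/d^2$. Therefore $F'(t)=t/(d(1+\mu))$ is the positive root of $u^2+du/t=1$. Since $F(0)=0$, we obtain $\log\varphi\le F$.

Now use $t=2\lambda\|x\|$ and the admissible choice $\mu=2\lambda/d$:
$$\mathbb Ee^{-\lambda\|x+z\|^2}=e^{-\lambda-\lambda\|x\|^2}\varphi(2\lambda\|x\|)\le(1+\mu)^{-d/2}e^{-\lambda\|x\|^2/(1+\mu)}.$$
Apply this $n$ times, with parameters $\lambda/(1+j\mu)$ for $j=0,\dots,n-1$. The prefactors telescope to $(1+n\mu)^{-d/2}$. Taking $\lambda=y/n$ proves (2).

**Lower bound.** The characteristic function $\psi$ of $z$ is real and satisfies $\psi(t)\ge1-\|t\|^2/(2M)$. For $G\sim N(0,I_M)$,
$$\mathbb Ee^{-y\|U_n\|^2/n}=\mathbb E\,\psi\big(\sqrt{2y/n}\,G\big)^n .$$
The integrand is nonnegative because $n$ is even. On $\{\|G\|^2\le2M\}$, put $x=y\|G\|^2/M\le2y$. There the integrand is at least
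$$(1-x/n)^n\ge e^{-x-x^2/n}\ge e^{-x-1}.$$
The weight $e^{-x}$ has mean $(1+2y/M)^{-M/2}$, and tilting by it reduces the variance of $G$. By Markov's inequality, the tilted probability of $\{\|G\|^2\le2M\}$ is at least $1/2$. This proves (3). ∎

### B.2 Small balls and hitting probabilities

**Lemma B.1.** *For all $n\ge1$, $x\in\mathbb R^M$ and $\varepsilon>0$,*
$$\mathbb P(\|x+U_n\|\le\varepsilon\sqrt n)\le(2\varepsilon)^{M-1}.\tag{6}$$
*For even $n$ and $\varepsilon\le1$,*
$$\mathbb P(\|U_n\|\le\varepsilon\sqrt n)\ge\tfrac14(\varepsilon/5)^M.\tag{7}$$
*For $n\ge5$,*
$$\mathbb P(\|x+U_n\|\le\varepsilon\sqrt n)\le C_M\varepsilon^M.\tag{8}$$

*Proof.* For (6), apply Markov's inequality to (2) with $y=(M-1)/(2\varepsilon^2)$.

For (7), note that $U_n$ is distributed as the difference of two independent copies of $U_{n/2}$. Each lies in the ball of radius $\sqrt n$ with probability at least $1/2$. Partition this ball into at most $(5/\varepsilon)^M$ cells of diameter at most $\varepsilon\sqrt n$. By Cauchy–Schwarz, the two copies share a cell with at least the stated probability.

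For (8), we have $|\psi(t)|\le e^{-c_M\|t\|^2}$ on the unit ball, and $|\psi|$ is bounded away from $1$ outside it. Also $|\psi(t)|=O(\|t\|^{-(M-1)/2})$, so $|\psi|^5$ is integrable. Fourier inversion bounds the density of $U_n$ by $C_Mn^{-M/2}$. ∎

The next lemma uses the classical occupation-time argument (see Dvoretzky and Erdős, 1951).

**Lemma B.2.** *Fix $M\ge2$, and let $W$ be the walk of any pair.*

*(a) For every $\varepsilon>0$,*
$$\mathbb E\max_{1\le n\le K}n^{-1/2}\mathbf 1\{\|W(n)\|\le\varepsilon\sqrt n\}\le C_ML\varepsilon^{M-1}.$$

*(b) If $n\le K$ and $2\sqrt{\beta/n}\le\varepsilon\le1$, then*
$$\mathbb P\big(\exists j\in[n,2n]:\|W(j)\|\le\varepsilon\sqrt n\big)\ge c_M\varepsilon^{M-2}/L.$$

*Proof.* (a) We may assume $\varepsilon\le1/3$. By (6) and (8), the times $n\le\varepsilon^{-2}$ contribute at most
$$4(2\varepsilon)^{M-1}+C_M\varepsilon^M\sum_{n\le\varepsilon^{-2}}n^{-1/2}=O(\varepsilon^{M-1}).$$
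Let $\tau$ be the first $n>\varepsilon^{-2}$ at which the indicator equals one. Given the walk up to $\tau$, for each $0\le j\le\varepsilon^2\tau$ Chebyshev's inequality gives $\|W(\tau+j)\|\le3\varepsilon\sqrt\tau$ with probability at least $3/4$. Therefore
$$\tfrac38\varepsilon^2\,\mathbb P(\tau\le K)\le\sum_{n=5}^{2K}\frac1n\mathbb P(\|W(n)\|\le3\varepsilon\sqrt n)\le C_ML\varepsilon^M.$$
The times $n>\varepsilon^{-2}$ contribute at most $\varepsilon\,\mathbb P(\tau\le K)$, which proves (a).

(b) Put $r=\varepsilon\sqrt n$. The event $\|U_j\|\le r/2$ implies $\|W(j)\|\le r$. By (7) at even times, the expected number of visits to this ball during $[n,2n]$ is at least $c_Mn\varepsilon^M$. Given a first visit, (8) bounds the expected number of visits by
$$5+C_M\sum_{j=1}^n\min\{1,(r^2/j)^{M/2}\}\le C_Mr^2L.$$
The hitting probability is at least the ratio of these two bounds. ∎

## Appendix C. Upper bounds

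### C.1 From optimism to regret

We use the independent-copy argument of Abeille and Lazaric (2017) and Russo (2019). Working with second moments makes the loss $p^{-1/2}$ in the optimism probability $p$. The sharp exponent depends on this.

**Lemma C.1.** *Let $\mathcal R_k$ be the expected regret of episode $k$ given $\mathcal F_k$. Suppose $D_k\ge0$ and $p_k$ are $\mathcal F_k$-measurable and*
$$\mathbb P\big(V_k(S_{k,0})\ge V^*(S_{k,0})-D_k\mid\mathcal F_k\big)\ge p_k.$$
*On an overwhelming event, if $p=\min_{k\le K}p_k\ge K^{-2}$, then*
$$\sum_k\mathcal R_k\le\sum_kD_k+C\sigma B^2L^4\sqrt{K/p}.$$

*Proof.* Condition on $\mathcal F_k$, and suppose the data seen so far satisfy (G1). Call a draw of the indices *regular* if it satisfies (G2) for this episode. For a regular draw, (1) and (5) give $\|V_k\|_\infty\le CH\sigma L^2$. Then (G1) gives
$$\big|Q_k(s,a)-\mathbb E_{sa}[r+V_k(s')]\big|\le\frac{\Lambda}{\sqrt{N_{k,sa}+1}},\qquad\Lambda=C\sigma|\mathcal S|L^3.$$

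Let $\Gamma(\pi)$ be the expected sum of the right side along a trajectory of $\pi$ from $S_{k,0}$. Telescoping shows that, at $S_{k,0}$,
$$V_k\ge V^\pi-\Gamma(\pi)\quad\text{for every }\pi,\qquad V_k\le V^{\pi_k}+\Gamma(\pi_k).\tag{9}$$

Put $\gamma_k^2=\mathbb E[\Gamma(\pi_k)^2\mid\mathcal F_k]$ and suppose $p_k\ge K^{-2}$. The regular draws with $V_k\ge V^*-D_k$ have probability at least $p_k/2$. One of them therefore has a greedy policy $\pi'$ with $\Gamma(\pi')^2\le2\gamma_k^2/p_k$.

By (9), $V^{\pi'}\ge V^*-D_k-\Gamma(\pi')$. By (9) again, every regular draw has $V_k\ge V^*-D_k-2\Gamma(\pi')$. Hence
$$\mathcal R_k\le D_k+4\gamma_k/\sqrt{p_k}+1/K.$$

Let $X_k\in[0,H]$ be the sum of $1/(N_{k,sa}+1)$ over the pairs visited in episode $k$. Then $\gamma_k^2\le\Lambda^2H\,\mathbb E[X_k\mid\mathcal F_k]$ and $\sum_kX_k\le B(1+L)$. We also have
$$\mathbb E[e^{-X_k/H}\mid\mathcal F_k]\le e^{-\mathbb E[X_k\mid\mathcal F_k]/(2H)}.$$
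Markov's inequality for the resulting supermartingale gives $\sum_k\mathbb E[X_k\mid\mathcal F_k]\le2B(1+L)+2HL^2$, except with probability $e^{-L^2}$. Cauchy–Schwarz finishes the proof. ∎

To find $D_k$ and $p_k$, use $V_k(s)\ge Q_k(s,\pi^*(s))$, drop the nonnegative term $\beta(H-V^*(s))$, and unroll (1). With $N_s=N_{k,s\pi^*(s)}$, this yields
$$V_k(S_{k,0})-V^*(S_{k,0})\ge\sum_s\frac{w_s}{N_s+\beta}\Big(\sigma\|W_s(N_s)\|\,g_s-Y_s(N_s)\Big).\tag{10}$$
The weights $w_s\in[0,1]$ are $\mathcal F_k$-measurable. Given $\mathcal F_k$, the $g_s$ are independent standard Gaussians. The norms are almost surely positive by (6).

### C.2 Proof of Theorem 4.3(a)

Put $v=H^2/4$ and $\omega=\sigma^2/v$, and define
$$f(\ell)=\frac{M-1}2\log\Big(1+\frac{2\omega\ell}{M-1}\Big),\qquad\theta=\min\Big\{\frac12,\frac{f(L)}L\Big\},\qquad T_s=\max_{1\le n\le K}\frac{Y_s(n)_+}{\sigma\|W_s(n)\|}.$$
Concavity gives $f(\ell)\ge\theta\ell$ on $[0,L]$.

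**Step 1: a time-uniform tail bound.** We show that
$$\mathbb P(T_s^2/2>\ell)\le K^{o(1)}e^{-\theta\ell}\qquad(0\le\ell\le L).\tag{11}$$
Put $t=\sqrt{2\ell}$, and let $F_n$ be the event $Y_s(n)+\sqrt{vn}\ge t\sigma\|W_s(n)\|$. With $b=t\sqrt{\omega/n}\,\|W_s(n)\|$, Hoeffding's inequality gives $\mathbb P(F_n)\le\mathbb Ee^{-(b-1)_+^2/2}$.

For $\delta=L^{-1/2}$ we have $(b-1)_+^2\ge(1-\delta)b^2-1/\delta$. So (2) yields
$$\mathbb P(F_n)\le e^{1/(2\delta)-f((1-\delta)\ell)}\le e^{\sqrt L-\theta\ell}.$$

Let $\tau$ be the first $n\ge1$ with $Y_s(n)>t\sigma\|W_s(n)\|$, and put $\eta=\frac14(1+t\sqrt\omega)^{-2}$. Over $j\le\eta\tau$ further steps, the expected absolute change in $Y_s-t\sigma\|W_s\|$ is at most
$$(\sqrt v+t\sigma)\sqrt j\le\tfrac12\sqrt{v\tau}.$$
Thus $F_{\tau+j}$ has conditional probability at least $1/2$ for each $0\le j\le\eta\tau$, and
$$\frac\eta4\,\mathbb P(\tau\le K)\le\sum_{n\le2K}\frac{\mathbb P(F_n)}n.$$
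Since $1/\eta=O(L)$, this proves (11).

**Step 2: integration.** Put $\ell^*=\sum_sT_s^2/2$. By (10) and Cauchy–Schwarz, in every episode the conditional probability of $V_k(S_{k,0})\ge V^*(S_{k,0})$ is at least $\bar\Phi(\sqrt{2\ell^*})$. When $\ell^*\le L$, this is at least $ce^{-\ell^*}/\sqrt L\ge K^{-2}$, so Lemma C.1 applies with $D_k=0$. When $\ell^*>L$, use the trivial bound $HK$. Together these give
$$\mathrm{Regret}(K)\le K^{1/2+o(1)}\,\mathbb Ee^{\min(\ell^*,L)/2}\le K^{1-\theta+o(1)}\prod_s\mathbb Ee^{\theta\min(T_s^2/2,\,L)}.$$
The product form uses independence of the stacks. By (11), each of the finitely many factors is $K^{o(1)}$.

Finally, $K^{1-\theta}=\max\{\sqrt K,Ke^{-f(L)}\}$ and $e^{-f(L)}\le\Psi\sqrt{1+2\omega L/M}$. ∎

### C.3 Proofs of Theorem 4.5(a) and Proposition 4.6(a)

Let $D_k$ be the sum of $Y_s(N_s)/(N_s+\beta)$ over the states with $Y_s(N_s)>\sigma\|W_s(N_s)\|/\sqrt{|\mathcal S|}$. By (10) and Cauchy–Schwarz, we may take $p_k=\bar\Phi(1)$.

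Put $\varepsilon=HL\sqrt{|\mathcal S|}/\sigma$. On (G1),
$$D_k\le D:=HL\sum_s\max_{1\le n\le K}n^{-1/2}\mathbf 1\{\|W_s(n)\|\le\varepsilon\sqrt n\}.$$
Lemma C.1 gives $\mathrm{Regret}(K)\le K\,\mathbb ED+C\sigma B^2L^4\sqrt K$.

For fixed $M$, Lemma B.2(a) gives $\mathbb ED\le C_M|\mathcal S|HL^2\varepsilon^{M-1}$. This proves Theorem 4.5(a).

Under the hypotheses of Proposition 4.6(a), we have $2\varepsilon\le\sigma^{-1/2}$, so $(2\varepsilon)^{M-1}\le K^{-3/2}$. A union bound with (6) gives $\mathbb ED\le|\mathcal S|HL/\sqrt K$, as required. ∎

## Appendix D. Proof of Theorem 4.3(b)

Let $n=2\lceil L^{10}\rceil$ and $\omega=4\sigma^2/H^2$. Condition on values
$$p_0\in[\tfrac12,\tfrac12+\tfrac1n],\qquad p_1\in[\tfrac12+\tfrac2n,\tfrac12+\tfrac3n].$$
This region has prior probability at least $c/n^2$. In it, each play of root action $0$ costs at least $H/n$. It therefore suffices to show that root action $1$ is played at most $n$ times with probability at least $K^{-o(1)}\Psi$. Since $\Psi\ge K^{-\omega}$, we may discard the complements of overwhelming events.

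**Step 1: the chains are learned.** Consider a chain state whose successor has value error $O(L^{-2})$ from some episode on. Its two actions have the same target, which is below $H$. By (1), a least-sampled action has a non-noise term at least as large as the other's.

That action has the larger noise with conditional probability $1/2$. Given all indices, the chain is entered with probability at least $1/4$. Overwhelmingly, both things happen at least $2L^8+2$ times in every window of $\lceil32L^8\rceil$ episodes.

Every two such plays raise the smaller count by at least one. After one window both counts exceed $L^8$, and (5) makes the value error at this state $O(L^{-2})$ from then on. By backward induction, all chain values have error $O(L^{-2})$ for $k\ge L^9$.

Write $N_a,W_a,m_a,\xi_k$ for the quantities at the root. Let $Z_a(j)$ be the number of good outcomes minus the number of bad ones among the first $j$ outcomes of action $a$. For $k\ge L^9$,
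$$Q_k(a)-C_k=\frac{\beta(H-C_k)+\frac12G_kZ_a(N_a)+\sigma W_a(N_a)^\top\xi_k}{N_a+\beta}.\tag{12}$$
Here $C_k=H/2+O(L^{-2})$ is the average of the good and bad targets, and $G_k=H+O(L^{-2})$ is their difference.

**Step 2: two events for the stacks.** Put $t=\sqrt{2L}+1$ and $x=t\sqrt{\omega/n}\,\|W_1(n)\|+L^{1/3}$. Define two independent events.

- $E_1$: $Z_1(j)\le0$ for all $j\le n$, and $Z_1(n)\le-x\sqrt n$.
- $E_0$: $Z_0(j)\ge0$ for all $j\le n$. In addition, $Z_0(j)\ge-L^{1/8}\sqrt j$ and $\|W_0(j)\|\le L^{1/8}\sqrt j$ for all $1\le j\le K$.

By the cycle lemma, a sequence with nonnegative sum has a cyclic shift whose partial sums are all nonnegative. The first condition of $E_0$ thus has probability at least $1/(2n)$. The maximal Hoeffding inequality and (4), applied on dyadic blocks, show that its other conditions fail with probability $O(Le^{-cL^{1/4}})=o(1/n)$. So $\mathbb P(E_0)\ge1/(3n)$.

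For $E_1$, condition on $W_1$. Every sequence of $n$ outcomes has probability at least $(1/2-3/n)^n\ge c2^{-n}$. When $x\le n^{1/4}$, Stirling's formula gives
$$\mathbb P\big(Z_1(n)\le-x\sqrt n\mid W_1\big)\ge cn^{-1/2}e^{-x^2/2}.$$
The cycle lemma costs a further factor $1/n$. Hence
$$\mathbb P(E_1)\ge cn^{-3/2}\big(\mathbb Ee^{-x^2/2}-e^{-\sqrt n/2}\big).$$

We have $x\le t\sqrt{\omega/n}\,\|U_n\|+2L^{1/3}$. Apply $(u+u')^2\le(1+\delta)u^2+(1+1/\delta)u'^2$ with $\delta=L^{-1/6}$ to get
$$x^2/2\le y\|U_n\|^2/n+O(L^{5/6}),\qquad y=(1+o(1))\omega L.$$
The function $y\mapsto\frac M2\log(1+2y/M)$ is $1$-Lipschitz. So (3) gives $\mathbb P(E_0\cap E_1)\ge K^{-o(1)}\Psi$, uniformly in $M$.

**Step 3: action 0 is sampled early.** Work on $E_0\cap E_1$. The signs of $(m_0-m_1)^\top\xi_k$ are independent fair coins. Overwhelmingly, at least $n/5$ of them are positive for $k\in(n/2,n]$.

Suppose $N_0<n/5$ after episode $n$. Then $N_0\le N_1\le n$ throughout this interval. By (12), each positive sign produces a play of action $0$, which is a contradiction. Hence $N_0\ge n/5$ whenever $N_1=n$.

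**Step 4: action 1 is not played again.** Given the stacks, the following two conditions hold with probability $1-o(1)$:
$$W_1(n)^\top\xi_k\le\sqrt{2L}\,\|W_1(n)\|\quad\text{for all }k\le K,$$
$$|W_0(j)^\top\xi_{n+j+1}|\le L^{1/8}\sqrt{j/n}\,\|W_0(j)\|\quad\text{for all }j\ge n/5.$$
Indeed, their failure probabilities are at most $K\bar\Phi(\sqrt{2L})$ and $\sum_{j\ge n/5}2e^{-L^{1/4}j/(2n)}$, and both tend to zero.

If the counts are $(N_0,N_1)=(j,n)$, the episode number is $k=n+j+1$. Since $\frac12G_kt\sqrt\omega\ge\sigma\sqrt{2L}$, equation (12) gives
$$Q_k(1)-C_k\le-\frac{L^{1/3}}{4\sqrt n},\qquad Q_k(0)-C_k\ge-\frac{CL^{1/4}}{\sqrt n}.$$
So action $0$ is chosen, and $N_1$ never exceeds $n$. ∎

## Appendix E. Lower bounds with inflated noise

When $\sigma$ is large, a negative draw for action $0$ could send the agent back to action $1$. We prevent this by placing many two-action states after action $0$. Maximizing over their noise creates a reliable positive bonus.

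### E.1 The environment

Let $H=2$, $\kappa=L^{-8}$, $J=\lceil L^{20}\rceil$ and $0<\Delta\le1/4$. The second layer has a hub $q$ and $J$ side states, all with zero rewards. Let $P^\circ$ put mass $1/2$ on $q$ and $1/(2J)$ on each side state. An episode starts at a root with probability $\kappa$, and otherwise at a feeder state.

| Pair | Reward | Successor |
|---|---|---|
| Feeder, either action | $0$ | drawn from $P^\circ$ |
| Root, action $0$ | $1/2$ | drawn from $P^\circ$ |
| Root, action $1$ | Bernoulli$(1/2+\Delta)$ | $q$ |

After padding the first layer with unreachable states, $B=4(J+1)\le L^{21}$. Each play of root action $0$ costs $\Delta$.

We keep the root notation of Appendix D. Put $N_*=L^{50}$, $k_1=L^{320}$ and $b_k=\sigma L^8/\sqrt k$. Let $E$ be the event that $\|W_0(j)\|\ge N_*^{-2}$ for all $j\le N_*$. By (6), $\mathbb P(E)\ge1/2$.

**Lemma E.1.** *Let $2\le M\le L$. On the intersection of $E$ with an overwhelming event, every episode $k\in[2k_1,K]$ with $\Delta\sqrt{N_1}\le2\sigma$ satisfies*
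$$N_0\ge\kappa k/20,\qquad Q_k(0)\ge\tfrac12+2b_k,\qquad|V_k(q)|\le b_k.$$

*Proof.* We assume (G1) and (G2). Since $M\le L$, we may also assume $\|\xi_k(s)\|\le L$ for all $k\le K$ and all $s$.

**Step 1: counts in the second layer.** Let $k\ge k_1$. Overwhelmingly, each second-layer state $x$ has received $kP^\circ(x)(1+O(\kappa))$ visits from the feeder and $O(\kappa kP^\circ(x))$ visits from the root.

A visit from the feeder is independent of $\xi_k(x)$. At such a visit, a designated least-sampled action has the larger noise with probability $1/2$, and in that case it is played. Apply Hoeffding's inequality to all intervals of these fair coins, and consider the interval since the two counts were last equal. The counts differ by at most $2+L\sqrt{\text{feeder visits}}$ plus the number of visits from the root.

Thus both counts at the hub exceed $k/5$. Both counts at each side state are $\nu(1+O(\kappa))$, where $\nu=\lfloor k/(4J)\rfloor$. In particular, $|V_k(q)|\le C\sigma L^2/\sqrt k=o(b_k)$.

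**Step 2: the bonus.** Put $u(x)=\max_am_{k,xa}^\top\xi_k(x)$, so that $V_k(x)\ge u(x)$. For a side state, (G1) and Step 1 give
$$u(x)=\frac{\sigma\sqrt\nu}{\nu+\beta}\,\zeta_x+O\Big(\frac{\sigma L^2\sqrt\kappa}{\sqrt\nu}\Big),\qquad\zeta_x=\max_a\frac{W_{xa}(\nu)^\top\xi_k(x)}{\sqrt\nu}.$$
For each $k$, the $\zeta_x$ are i.i.d. They are subexponential with bounded parameters, by (4). Their mean is
$$\mathbb E\|W_{x0}(\nu)-W_{x1}(\nu)\|/\sqrt{2\pi\nu}\ge c,$$
because the fourth moment of this norm is at most three times the square of its second moment. By Bernstein's inequality their average exceeds $c/2$ overwhelmingly. Hence $P^\circ u\ge c'\sigma/\sqrt\nu$.

If $N_0\ge N_*$, then (G1) puts the empirical successor distribution $\hat P$ of root action $0$ within $2L^{-4}$ of $P^\circ$ in $\ell_1$. Also $\|u\|_\infty\le C\sigma L^2/\sqrt\nu$, and $\sigma/\sqrt\nu\ge L^2b_k$. It follows that
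$$Q_k(0)\ge\tfrac12+m_0^\top\xi_k+3b_k\qquad\text{if }N_0\ge N_*.\tag{13}$$

**Step 3: action 0 keeps a share of the visits.** If $N_0<N_*$, then $Q_k(0)-\frac12$ is at least
$$m_0^\top\xi_k+\frac{N_0}{N_0+\beta}\sum_x\hat P(x)\,m_{k,x0}^\top\xi_k(x).$$
Given $\mathcal F_k$, this is a centered Gaussian. On $E$, its standard deviation is at least $\|m_0\|\ge\sigma N_*^{-3}/2\ge b_k$.

Let $g_k$ be the standardized version of this Gaussian when $N_0<N_*$, and of $m_0^\top\xi_k$ otherwise. In both cases $g_k\ge1$ implies $Q_k(0)\ge\frac12+b_k$. On the other hand, if $N_1\ge\kappa k/20$ and $\Delta\sqrt{N_1}\le2\sigma$, then (G1) and (5) give
$$Q_k(1)\le\tfrac12+O(\sigma L^6/\sqrt k)=\tfrac12+o(b_k).$$

Overwhelmingly, two further facts hold. The root has at least $\kappa k'/2$ visits before each episode $k'\in[k_1,K]$. And for each $k\in[2k_1,K]$, at least $\kappa k/20$ episodes $k'\in[k/2,k)$ start at the root and have $g_{k'}\ge1$, since $\bar\Phi(1)>0.15$.

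Suppose $N_0<\kappa k/20$ at an episode $k$ satisfying the hypothesis. Then $N_1\ge0.4\kappa k'$ at every $k'\in[k/2,k)$. All the episodes just counted therefore play action $0$, which is a contradiction.

Thus $N_0\ge\kappa k/20\ge N_*$. Now (5) gives $|m_0^\top\xi_k|=o(b_k)$, and (13) completes the proof. ∎

### E.2 Proofs of Theorem 4.5(b) and Proposition 4.6(b)

**Too much exploration.** Take $\Delta=\min\{1/4,\sigma/\sqrt K\}$. Lemma E.1 applies at $k=K$ and gives
$$\mathrm{Regret}(K)\ge c\kappa\min\{K,\sigma\sqrt K\}.\tag{14}$$
If $\sigma\ge K^{1/4}$, then $K\sigma^{-(M-1)}\le\sigma\sqrt K$, and (14) proves both statements. Assume from now on that $\sigma<K^{1/4}$.

**Too little exploration.** Take
$$n=2\lceil\sigma^2L^{330}\rceil,\qquad\Delta=n^{-1/2},\qquad\varepsilon=\frac1{2\sigma L}.$$
Let $r_i$ be the rewards of root action $1$, and define two events.

- $F$: $\sum_{i\le j}(r_i-\frac12)\le-\sqrt n$ for all $j\in[n,2n]$.
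- $F'$: $\|W_1(\tau)\|\le\varepsilon\sqrt n$ for some $\tau\in[n,2n]$.

The drift of the reward sum up to time $2n$ is at most $2\sqrt n$. So $F$ holds if the centered sum is below $-4\sqrt n$ at time $n$ and then rises by at most $\sqrt n$. The central limit theorem and Kolmogorov's inequality give $\mathbb P(F)\ge c$. The events $E,F,F'$ depend on different stacks and are independent.

Suppose all three occur, together with the overwhelming event of Lemma E.1. In any episode with $N_1=\tau$, we have $k\ge2k_1$ and $\Delta\sqrt{N_1}\le2\sigma$. Therefore
$$Q_k(1)\le\frac12+\frac{\frac32\beta-\sqrt n+\sigma L\varepsilon\sqrt n}{\tau+\beta}+b_k<\frac12+b_k<Q_k(0).$$
Thus $N_1$ never exceeds $\tau$, and Lemma E.1 applies at $k=K$. We obtain
$$\mathrm{Regret}(K)\ge\frac{\kappa K}{20\sqrt n}\big(c\,\mathbb P(F')-e^{-cL^2}\big).\tag{15}$$

For fixed $M$, Lemma B.2(b) gives $\mathbb P(F')\ge c_M\varepsilon^{M-2}/L$. Then (15) is at least $L^{-C}K\sigma^{-(M-1)}$. Choosing the worse of the two environments proves Theorem 4.5(b).

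For general $M\le L$, inequality (7) at time $n$ gives $\mathbb P(F')\ge\frac14(\varepsilon/10)^M$. If $(\varepsilon/10)^M\ge1/K$, then (15) is at least $K(\sigma L)^{-CM}$. Otherwise $K(\sigma L)^{-CM}\le1$ for $C\ge2$, and (14) suffices. This proves Proposition 4.6(b). ∎
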